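\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Span}{span}

\title[Prescribing restarted block GMRES for many parameters]{Prescribing the eventual behavior of restarted (block) GMRES for many restart lengths and block sizes at once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 15A29}

\begin{document}

\begin{abstract}
We show that, after a finite transient, restarted block GMRES can behave in unrelated ways for different restart lengths and block sizes on one linear system. For each restart length $m\le M$ and block size $p\le P$, choose any nonsingular model problem whose block of $p$ right-hand sides has norm less than one. We construct one complex system with $P$ orthonormal right-hand sides on which, in exact arithmetic, each of these $MP$ methods eventually reproduces the residuals of its own model problem, up to an isometry and for all later iterations. The length of the transient and the order of the system are bounded polynomially in $M$ and $P$ and linearly in the total order of the models. In particular, the asymptotic convergence factor can be any $[0,1]$-valued function of $(m,p)$ in this range, and the set of pairs for which the method converges can be any set. We do not prescribe the spectrum or bound the condition number of the matrix.
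\end{abstract}

\maketitle

\section{Introduction}

Our subject is the linear system
\begin{equation}\label{eq:AXB}
AX=B,\qquad A\in\C^{n\times n}\ \text{nonsingular},\quad B\in\C^{n\times P},
\end{equation}
solved by restarted block GMRES. The user chooses the restart length $m$ and the number $p$ of right-hand sides to treat together. For one fixed choice, convergence can be prescribed during about $n/p$ iterations. This was shown in \cite{VL,DM} for $p=1$ and by Soodhalter \cite{S} for $p>1$. As remarked in \cite{S}, the resulting factorization fixes all further iterations. It also fixes what happens for every other choice of $m$ and $p$.

We ask what the behavior for one choice implies about the others. The answer is that, after a transient, it implies nothing. Theorem~\ref{thm:main} takes an arbitrary nonsingular model problem for each of finitely many pairs $(m,p)$. It produces a single complex system \eqref{eq:AXB} on which each method, after polynomially many iterations, coincides forever with the same method applied to its model. The only restriction is that the model right-hand sides have norm less than one, the columns of $B$ being orthonormal. The transient may therefore reduce the residuals as little as we wish. Exact arithmetic and zero initial guesses are assumed throughout.

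\subsubsection*{Non-block notation}
Hermitian forms $G(x,y)$ are conjugate-linear in $x$. For a finite set $\Sigma\subset\C$, we regard vectors in $\C^\Sigma$ as functions on $\Sigma$. Linear functionals $\phi,\psi$ define the Hermitian form
\[
[\phi,\psi](x,y)=\overline{\phi(x)}\,\psi(y)+\overline{\psi(x)}\,\phi(y).
\]
A functional is \emph{dual} to a member of a linearly independent family if it equals $1$ on that member and $0$ on the others.

\subsubsection*{Block notation}
For blocks of vectors $X,Y$, we write $G(X,Y)$ for the matrix of values of $G$ on their columns. The standard basis of $\C^P$ is $e_1,\dots,e_P$, and $E_p=[e_1\ \cdots\ e_p]$. As in \cite{SG,KS}, a vector or matrix polynomial $Q(z)=\sum_k z^kQ_k$ with $P$ rows acts by $Q(A)\circ B=\sum_kA^kBQ_k$.

\subsubsection*{Organization of the paper}
Section~\ref{sec:review} recalls the method and earlier work. Section~\ref{sec:paths} gives two constructions, one that keeps all methods together and one that separates them. We combine these in Section~\ref{sec:main} to prove the main theorem. Section~\ref{sec:cons} derives consequences for convergence curves, rates and stagnation, and Section~\ref{sec:concl} concludes.

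\section{Restarted block GMRES and admissible convergence}\label{sec:review}

Let $\cK_j(A,R)$ be the span of the columns of $R,AR,\dots,A^{j-1}R$. After $j$ steps of a cycle of block GMRES \cite{SS,SG} started from the residual $R$, the residual is $(I-\Pi)R$, where $\Pi$ is the orthogonal projector onto $A\cK_j(A,R)$. We take this as the definition, so no assumption on block Arnoldi breakdown is needed.

\begin{definition}
Fix $M,P\ge1$. For $\alpha=(m,p)$ with $1\le m\le M$ and $1\le p\le P$, \emph{method $\alpha$} is block GMRES applied to $(A,BE_p)$ and restarted every $m$ iterations. Its residual after $j$ iterations in total is $R^\alpha_j$. Whenever $\alpha$ appears, $m$ and $p$ denote its components.
\end{definition}

The Gram matrices $(R_j^\alpha)^*R_j^\alpha$ are nonincreasing in the Loewner order. The residuals do not change if $A$ is multiplied by a nonzero scalar.

\subsection{Admissible and attainable convergence behavior}
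Greenbaum, Pt\'ak and Strako\v s \cite{GPS} proved that full GMRES can follow any nonincreasing curve with any nonzero eigenvalues. Kub\'inov\'a and Soodhalter \cite{KS} obtained the block version. For restarted GMRES, Vecharynski and Langou \cite{VL} prescribed the residual norms at the ends of the initial cycles. Duintjer Tebbens and Meurant \cite{DM} prescribed them inside the cycles and found that stagnation is mirrored across a restart. The block setting is treated in \cite{S}. These theorems prescribe the curve of one method.

Less is known about several methods on one system. Embree \cite{E} gave a system of order three on which GMRES(1) terminates while GMRES(2) stalls. The constructions of Duintjer Tebbens and Meurant also shed light on why a longer cycle can be slower \cite{DMpre}. Matalon and Spillane \cite{MS} prescribed two curves simultaneously for unrestarted GMRES, with two inner products or with left and right preconditioning. We know of no earlier result that prescribes behavior independently for a range of restart lengths or block sizes.

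\subsection{The inner product as the unknown}
We shall fix the operator and the intended residuals first, and then solve for the inner product. Treating the inner product as a design variable is also the viewpoint of \cite{MS}. Its advantage here is that the conditions imposed by all the methods are linear.

\begin{lemma}\label{lem:crit}
Let $G$ be an inner product, and let $Y_k=(I-A/\rho_k)Y_{k-1}$ for $i-m<k\le i$, with $\rho_k\ne0$. If $G(Y_i,Y_k-Y_i)=0$ for $i-m\le k<i$, then a cycle of length $m$ in the inner product $G$ takes $Y_{i-m}$ to $Y_i$.
\end{lemma}

\begin{proof}
The columns of the blocks $Y_k-Y_i$ span $A\cK_m(A,Y_{i-m})$. This space contains the columns of $Y_{i-m}-Y_i$ and is orthogonal to those of $Y_i$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $\cG$ be a real vector space of Hermitian forms on a finite-dimensional space. Let $L_\delta$ be real-affine maps from $\cG$ to a finite-dimensional real vector space, with $L_\delta\to L_0$ as $\delta\downarrow0$. If $L_0$ is onto and has a positive definite zero, then $L_\delta$ has a positive definite zero for all small $\delta>0$.
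\end{lemma}

\begin{proof}
Let $G_0$ be that zero. Restrict the maps to an affine subspace through $G_0$ on which $L_0$ is bijective. For small $\delta$ the restriction of $L_\delta$ is bijective too, and its zero tends to $G_0$.
\end{proof}

\section{Prescribing residual polynomials}\label{sec:paths}

\subsection{A path common to all restart lengths}
Systems on which restarting does not alter the GMRES residuals appear in \cite{DMpre}. We need one on which all restart lengths up to $M$ agree and the residual polynomial has prescribed roots that are not eigenvalues.

\begin{lemma}\label{lem:path}
Let $\theta_1,\dots,\theta_s$ be nonzero numbers, not necessarily distinct, and let $J=(2M+1)(s+2)$. There is a sequence $\rho_1,\dots,\rho_J$ with the following properties.
\begin{enumerate}
\item It consists of $\theta_1,\dots,\theta_s$ and $J-s$ distinct \emph{ordinary} terms outside $\{0,\theta_1,\dots,\theta_s\}$. The first $2M+1$ terms and the last term are ordinary.
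\item Let $\Sigma_H$ be the set of ordinary terms. Define $h_j\in\C^{\Sigma_H}$ by $h_j(\sigma)=\prod_{l\le j}(1-\sigma/\rho_l)$, with $h_j=0$ for $j\ge J$. For some inner product on $\C^{\Sigma_H}$,
\begin{equation}\label{eq:band}
h_i\perp h_{j-1}-h_j\qquad\text{whenever }0\le i-j<M.
\end{equation}
\end{enumerate}
Moreover, any $M+1$ consecutive vectors among $h_0,\dots,h_{J-1}$ are linearly independent.
\end{lemma}

\begin{proof}
We build the sequence from its end. Since coordinates can be rescaled, any starting vector without zero entries will do. Suppose a sequence has been built, with space $\cX$ and starting vector $h$.

To prepend a new ordinary term $\nu$, add a coordinate for $\nu$. Let the new starting vector $h'$ equal $1$ there and $h(\sigma)/(1-\sigma/\nu)$ elsewhere. Declare $h'-h$ to be a unit vector orthogonal to $\cX$. This preserves \eqref{eq:band}. We begin by doing so $2M+1$ times, starting from the zero space.

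Next we prepend a prescribed value $\theta$, within a group of $2M+1$ terms
\[
\rho_1=\theta,\qquad \rho_2,\dots,\rho_{2M}\ \text{new and ordinary},\qquad \rho_{2M+1}=\theta+g,
\]
where $g\neq0$ is small. Add coordinates for $\rho_2,\dots,\rho_{2M+1}$, and let $e$ be the coordinate vector of $\theta+g$. Let $h_0$ equal $1$ at $\rho_2,\dots,\rho_{2M}$ and $1/g$ at $\theta+g$. Choose its old coordinates so that $h_{2M+1}=h$, and put $w_j=h_{j-1}-h_j$.

As $g\to0$, the vectors $h_j$ with $j\ge1$ converge, because $h_1(\theta+g)=-1/\theta$. Also $gw_1\to e$. The following statements hold for small $g$ and in the limit:
\begin{itemize}
\item $\cX':=\cX\oplus\C e=\cX\oplus\C w_{2M+1}$;
\item $w_2,\dots,w_{2M}$ form a basis of a complement of $\cX'$;
\item $h_{2M}\in\cX'$ is not a multiple of $e$, since $h\ne0$.
\end{itemize}
Choose a functional $\psi$ on $\cX'$, continuous in $g$, with $\psi(e)=1$ and $\psi(h_{2M})=0$. Declare $w_{2M+1}$ to be a unit vector orthogonal to $\cX$. For $2\le j,l\le2M$ and $x\in\cX'$, set
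\[
\langle w_j,w_l\rangle=\tau\delta_{jl},\qquad
\langle w_j,x\rangle=\kappa_j\psi(x),\qquad\text{with }\kappa_j=0\text{ for }j>M+1.
\]
For $i\le 2M$ we have $h_i=h_{2M}+\sum_{i<l\le2M}w_l$. Hence \eqref{eq:band} holds for $2\le j\le i\le2M$. If $j\le2M<i$ and $i-j<M$, then $\kappa_j=0$, so it holds again. It is clear for $j>2M$.

There remain the equations $\langle h_i,gw_1\rangle=0$ for $1\le i\le M$. They are real-affine in $\kappa_2,\dots,\kappa_{M+1}$, and at $g=0$ they read
\[
\kappa_{i+1}+\dots+\kappa_{M+1}+\langle h_{2M},e\rangle=0,\qquad 1\le i\le M.
\]
This system is invertible and does not involve $\tau$. Solve it, and take $\tau$ so large that the form is positive definite at $g=0$. By continuity we obtain an inner product satisfying \eqref{eq:band} for all small $g\ne0$. We choose $g$ so that $\theta+g$ is a new ordinary term.

Do this for each prescribed value, and finally prepend $2M+1$ ordinary terms. The last term is ordinary, so $h_j\ne0$ for $j<J$, and hence $w_j\neq0$ for $j\le J$. By \eqref{eq:band}, the vectors $w_{i-M+1},\dots,w_i,h_i$ are mutually orthogonal. This gives the last assertion.
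\end{proof}

\subsection{Separating the methods}
All methods start from the columns of the same $B$. We now make their residuals differ, at first order in a parameter $\delta$, in a strongly independent way.

Given distinct nonzero $\sigma_1,\dots,\sigma_N$, put
\[
r_j(z)=\prod_{l\le j}(1-z/\sigma_l),\qquad w_j=r_{j-1}-r_j.
\]
Thus $w_j$ vanishes at $0,\sigma_1,\dots,\sigma_{j-1}$ but not at $\sigma_j$. Let $\cP_N$ be the space of $\C^P$-valued polynomials of degree at most $N$, and let $\cP_N^0$ consist of those vanishing at $0$. The $w_je_a$ form a basis of $\cP_N^0$. For positive weights $\omega_1,\dots,\omega_N$, let $\gamma_0$ be the Hermitian form on $\cP_N$ with kernel $r_N\C^P$ in which the $w_je_a$ are orthogonal with squared norms $\omega_j$.

\begin{lemma}\label{lem:sep}
There is an integer $N_0=O(M^3P^2\log(2MP))$, depending only on $M$ and $P$, with the following property. Put $N=N_0+M$ and $N_\alpha=m\lfloor N/m\rfloor>N_0$, and let $\sigma_1,\dots,\sigma_N$ be distinct and nonzero. There are $P\times p$ matrix polynomials $D_\alpha$, independent of the weights, such that:
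\begin{enumerate}
\item For every choice of weights there are a Hermitian form $\gamma_1$ and, for small real $\delta$, polynomials of degree at most $N_\alpha$,
\[
Q_\alpha=r_{N_\alpha}E_p+\delta D_\alpha+O(\delta^2),\qquad Q_\alpha(0)=E_p,
\]
for which $R^\alpha_{N_\alpha}=Q_\alpha(A)\circ B$ whenever $A$, $B$ and the inner product $G$ satisfy
\begin{equation}\label{eq:window}
G\big(f(A)\circ B,\,w(A)\circ B\big)=(\gamma_0+\delta\gamma_1)(f,w)\quad(f\in\cP_N,\ w\in\cP_N^0).
\end{equation}
\item Put $\widetilde D_\alpha=D_\alpha/\prod_{N_0<l\le N_\alpha}(1-z/\sigma_l)$. The columns of $z^s\widetilde D_\alpha$, over all $\alpha$ and $0\le s\le2M$, are linearly independent as functions on $S=\{\sigma_1,\dots,\sigma_{N_0}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each triple $(m,p,a)$ with $1\le a\le p$, introduce $2M+1$ labels $\xi$, and write $(m_\xi,p_\xi,a_\xi)$ for the triple of $\xi$. There are $\ell=O(M^2P^2)$ labels in all. Choose primes $q_\xi>M$ and put
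\[
i_\xi=m_\xi q_\xi,\qquad j_\xi=i_\xi-m_\xi+1.
\]
A greedy choice among the first $\ell$ primes above $M$ makes the $j_\xi$ distinct. Set $N_0=\max i_\xi$. Chebyshev's estimate for primes gives $N_0=O(M\ell\log \ell)$.

Let $c_\xi$ be real parameters. For $1\le j\le i\le N$ require
\[
\gamma_1(r_ie_a,w_je_b)=
\begin{cases}\omega_jc_\xi,&(i,j,a,b)=(i_\xi,j_\xi,a_\xi,p_\xi),\\0,&\text{otherwise}.\end{cases}
\]
Together with $\gamma_1(r_ie_a,r_ie_b)=0$, this determines $\gamma_1(r_ie_a,r_ke_b)$ for $k\le i$, and so defines a Hermitian form.

Fix $\alpha$. Starting from $Q_0=E_p$, define for the multiples $i\le N$ of $m$
\[
Q_i=Q_{i-m}-\sum_{s=1}^mz^sQ_{i-m}C_s,\qquad
(\gamma_0+\delta\gamma_1)(Q_i,z^sQ_{i-m})=0\quad(1\le s\le m).
\]
At $\delta=0$ the solution is $Q_i=r_iE_p$. The columns of the $z^sQ_{i-m}$ are then a basis of
\[
\cW=\Span\{w_je_b:\ i-m<j\le i,\ b\le p\},
\]
on which $\gamma_0$ is positive definite. So the coefficients $C_s$ are unique and smooth for small $\delta$. Under \eqref{eq:window}, this recursion is exactly method $\alpha$. We take $Q_\alpha=Q_{N_\alpha}$.

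Let $d_i\in\cP_N^0$ be the derivative at $\delta=0$ of column $a$ of $Q_i$, and let $\pi=r_i/r_{i-m}$. Then $d_i-\pi d_{i-m}\in\cW$. The derivative of $z^sQ_{i-m}$ has degree at most $i$ and vanishes at $0$, so it is $\gamma_0$-orthogonal to $r_ie_a$. Differentiating the orthogonality condition therefore gives
\begin{equation}\label{eq:rec}
d_i=(I-\Pi_{\cW})(\pi d_{i-m})-\sum_\xi c_\xi w_{j_\xi}e_{p_\xi}.
\end{equation}
Here $\Pi_\cW$ is the coordinate projection in the basis $w_je_b$, and the sum runs over the labels with $i_\xi=i$, $j_\xi>i-m$, $a_\xi=a$ and $p_\xi\le p$. The weights do not occur in \eqref{eq:rec}. This proves (1).

If $m$ divides $i_\xi$, then it divides $m_\xi$, because $q_\xi$ is a prime exceeding $M$. If also $j_\xi>i_\xi-m$, then $m=m_\xi$. Hence $c_\xi$ enters column $a$ of $D_\alpha$ precisely when
\begin{equation}\label{eq:sees}
m=m_\xi,\qquad a=a_\xi,\qquad p\ge p_\xi.
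\end{equation}
On entering, its coefficient vanishes at $\sigma_l$ for $l<j_\xi$ and is a nonzero multiple of $e_{p_\xi}$ at $\sigma_{j_\xi}$. Later cycles preserve both facts. Indeed, at these points they multiply by nonzero numbers and subtract polynomials that vanish there.

Form the $\ell\times \ell$ matrix whose entry in row $\xi$ and column $(\alpha,a,s)$ is
\[
\sigma_{j_\xi}^s\,e_{p_\xi}^T\widetilde D_\alpha(\sigma_{j_\xi})_{:,a}.
\]
Take $c_\xi=t^{j_\xi}$, divide row $\xi$ by $c_\xi$, and let $t\to\infty$. Only the coefficient of $c_\xi$ survives in that row. By \eqref{eq:sees}, the limit is block diagonal in $(m,a)$ and block triangular in $p$. Its diagonal blocks are Vandermonde matrices of order $2M+1$ with nonzero row scalings. The matrix is thus nonsingular for large $t$, which proves (2).
\end{proof}

\section{Prescribing the behavior of all methods at once}\label{sec:main}

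\begin{theorem}\label{thm:main}
For each $\alpha=(m,p)$ with $m\le M$ and $p\le P$, let $A_\alpha\in\C^{d_\alpha\times d_\alpha}$ be nonsingular, and let $B_\alpha\in\C^{d_\alpha\times p}$ satisfy $\|B_\alpha\|_2<1$. Put $d=\sum_\alpha d_\alpha$. There is an integer
\[
T=O\big(M^2Pd+M^5P^3\log(2MP)\big),
\]
depending only on $M$, $P$ and $d$, for which the following holds. There exist $n\le PT+d$, a nonsingular $A\in\C^{n\times n}$, a block $B\in\C^{n\times P}$ with $B^*B=I$, matrices $U_\alpha\in\C^{n\times d_\alpha}$ with orthonormal columns, and numbers $c_\alpha>0$, such that for every $\alpha$
\[
AU_\alpha=c_\alpha U_\alpha A_\alpha,\qquad R^\alpha_{T_\alpha}=U_\alpha B_\alpha,\qquad\text{where }T_\alpha=m\lfloor T/m\rfloor.
\]
Consequently, for all $j\ge0$, the residual $R^\alpha_{T_\alpha+j}$ is $U_\alpha$ times the $j$th residual of block GMRES with restart length $m$ applied to $(A_\alpha,B_\alpha)$.
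\end{theorem}

The last statement follows from the others because $T_\alpha$ is a restart of method $\alpha$. The rest of the proof occupies this section.

At $\delta=0$ all methods will follow one sequence of polynomials. For $\delta>0$, each method narrowly misses the eigenvalues of its own model and annihilates those of the other models. A final tiny root then amplifies what is left. The first-order differences between the methods let us impose their orthogonality conditions separately.

\subsection{Building the operator and the residuals}
Rescale the $A_\alpha$ by positive numbers $c_\alpha$ so that their spectra $\Lambda_\alpha$ are pairwise disjoint, and keep the name $A_\alpha$. Take $N_0$ and $N$ from Lemma~\ref{lem:sep}, with $\sigma_1,\dots,\sigma_N$ outside these spectra. Apply Lemma~\ref{lem:path} to the list consisting of $\sigma_1,\dots,\sigma_N$ and all $d$ model eigenvalues, counted with algebraic multiplicity. Thus $J=(2M+1)(N+d+2)$. Put
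\[
N_1=N+MP(J+3M)+M,\qquad N_2=N_1+J,\qquad T=N_2+J+3M.
\]
This $T$ has the stated size. Define the \emph{nominal roots} $\rho_1,\dots,\rho_{N_2}$ as follows:
\begin{itemize}
\item $\rho_l=\sigma_l$ for $l\le N$;
\item $\rho_{N+1},\dots,\rho_{N_1}$ are distinct nonzero numbers different from all other nominal roots;
\item $\rho_{N_1+1},\dots,\rho_{N_2}$ is the sequence of Lemma~\ref{lem:path}.
\end{itemize}
Choose pairwise disjoint sets $Z_\alpha\subset\{\rho_{N+1},\dots,\rho_{N_1-M}\}$ with
\[
|Z_\alpha|=T_\alpha-N_2-1\in[J+2M,\,J+3M).
\]

Let $\Sigma=\{\rho_1,\dots,\rho_{N_1}\}\cup\Sigma_H$, and set
\[
\cV=\big(\C^{\Sigma\cup\{0\}}\otimes\C^P\big)\oplus\cF,\qquad
\cF=\bigoplus_\alpha\cF_\alpha,\qquad\cF_\alpha=\C^{d_\alpha}.
\]
Then $\dim\cV\le PT+d$. For small $\delta>0$ put $\varepsilon=\delta^{d^2+2}$. The operator $A$ acts as $\sigma I$ at the point $\sigma\in\Sigma$, as $\varepsilon I$ at the point $0$, and as $A_\alpha$ on $\cF_\alpha$. It is nonsingular. The block $B$ equals $I$ at every point of $\Sigma\cup\{0\}$. Its $\cF_\alpha$-component is $C_\alpha E_p^T$, with $C_\alpha\in\C^{d_\alpha\times p}$ chosen below.

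For $N_\alpha<l\le T_\alpha$, method $\alpha$ is to use the root $\rho_{\alpha,l}$ defined as follows:
\begin{itemize}
\item for $l\le N_2$, it is $\rho_l+\delta$ if $\rho_l\in Z_\alpha\cup\Lambda_\alpha$, and $\rho_l$ otherwise;
\item for $N_2<l<T_\alpha$, it runs through $Z_\alpha$;
\item for $l=T_\alpha$, it is $\varepsilon$.
\end{itemize}
The intended residuals are
\[
Y_{\alpha,j}=\prod_{N_\alpha<l\le j}(I-A/\rho_{\alpha,l})\,\big(Q_\alpha(A)\circ B\big),\qquad N_\alpha\le j\le T_\alpha.
\]
The weights defining $Q_\alpha$ will be fixed in Lemma~\ref{lem:pos}, before $\delta$ is chosen.

The roots of method $\alpha$ include $\varepsilon$, every point of $\Sigma$, and all eigenvalues of the other models with multiplicity. Hence $Y_{\alpha,T_\alpha}$ has its columns in $\cF_\alpha$, and it is a linear function of $C_\alpha$. The map $C\mapsto Q_\alpha(A_\alpha)\circ(CE_p^T)$ tends to the invertible map $C\mapsto r_{N_\alpha}(A_\alpha)C$. All factors $I-A_\alpha/\rho_{\alpha,l}$ are invertible for small $\delta$. The inverse of the last is $O(\varepsilon)$, the inverses of $d_\alpha$ others are $O(\delta^{-d_\alpha})$, and the remaining inverses are bounded. We can therefore choose $C_\alpha$ so that
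\begin{equation}\label{eq:land}
Y_{\alpha,T_\alpha}=B_\alpha\ \text{ in }\cF_\alpha,\qquad C_\alpha=O(\delta^2).
\end{equation}

\subsection{Residual components at first order}
From now on we identify polynomials with their values on $\Sigma\cup\{0\}$. Extend the notation $r_j=\prod_{l\le j}(1-z/\rho_l)$ and $w_j=r_{j-1}-r_j$ to $j\le N_2$. Then $r_{N_2}=v$, the coordinate vector of the point $0$. Put $r_j=v$ for $j>N_2$. After rescaling the coordinates in Lemma~\ref{lem:path}, we have
\[
r_{N_1+j}=v+h_j,\qquad h_j\in\cH:=\C^{\Sigma_H}.
\]
Write $R_j=r_j\otimes E_p$, the value of $p$ being clear from the method. By \eqref{eq:land} and $\varepsilon=O(\delta^2)$,
\begin{equation}\label{eq:exp}
Y_{\alpha,j}=R_j+\delta D_{\alpha,j}+O(\delta^2),\qquad N_\alpha\le j<T_\alpha.
\end{equation}
The columns of $D_{\alpha,j}$ lie in $\C^\Sigma\otimes\C^P$ and do not depend on the weights. Also $D_{\alpha,T_\alpha-1}=0$, since every point of $\Sigma$ has been used as a root by then.

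\begin{lemma}\label{lem:ind}
The blocks $D_{\alpha,l}$ have the following properties.
\begin{enumerate}
\item Let $N<i\le N_1+M$. The columns of the $D_{\alpha,l}$, over all $\alpha$ and all $l\ge N_\alpha$ with $|l-i|\le M$, are linearly independent on $S$.
\item If $\beta\ne\alpha$ and $l\ge N_1$, then $D_{\beta,l}$ vanishes on $Z_\alpha$.
\item For fixed $\alpha$, the columns of the $D_{\alpha,l}$ with $N_1\le l\le N_2+M$ are linearly independent on $Z_\alpha$. So are those with $N_2\le l\le T_\alpha-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the indices in (1), we have $D_{\alpha,l}=\widetilde D_\alpha\prod_{N_0<s\le l}(1-z/\rho_s)$ on $S$. The common factor with $s\le i-M$ has no zero in $S$. The remaining factors have distinct degrees between $0$ and $2M$, so Lemma~\ref{lem:sep}(2) applies.

Part (2) holds because method $\beta$ uses every point of $Z_\alpha$ as an exact root before step $N_1$.

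At $\zeta\in Z_\alpha$, method $\alpha$ has instead the factor $1-\zeta/(\zeta+\delta)=\delta/\zeta+O(\delta^2)$. Hence $D_{\alpha,N_1}(\zeta)$ and $D_{\alpha,N_2}(\zeta)$ are nonzero multiples of $E_p$. In each range in (3), the blocks arise from the first one by multiplication with scalar polynomials of distinct degrees less than $|Z_\alpha|$. This proves (3).
\end{proof}

We also record a decomposition of $\cV$. The numbers $\rho_1,\dots,\rho_{N_1+M+1}$ are distinct points of $\Sigma$. Therefore, for $t\le N_1+M$,
\begin{equation}\label{eq:flag}
\cV=\big(\Span\{r_0,\dots,r_t\}\otimes\C^P\big)\oplus\cV_t,
\end{equation}
where $\cV_t$ consists of the vectors vanishing at $\rho_1,\dots,\rho_{t+1}$. The space $\cV_t$ contains $\cF$, $v\otimes\C^P$, and $r_j\otimes\C^P$ for all $j>t$.

\subsection{Generating the inner product}
Let $\cG$ be the real vector space of Hermitian forms on $\cV$ satisfying
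\begin{equation}\label{eq:G}
G\big(r_i\otimes I,(r_k-r_i)\otimes I\big)=0\qquad(i>N,\ i-M\le k<i).
\end{equation}
We impose four groups of equations on $G\in\cG$.
\begin{enumerate}
\item[(E1)] Equation \eqref{eq:window}.
\item[(E2)] For each $\alpha$, the form $G$ is Euclidean on $\cF_\alpha$, and for $x\in\cF_\alpha$,
\begin{gather*}
G(x,Y_{\alpha,T_\alpha-1}-B_\alpha)=0,\\
\delta^{-1}G(x,Y_{\alpha,k}-Y_{\alpha,T_\alpha-1})=0\qquad(T_\alpha-m\le k\le T_\alpha-2).
\end{gather*}
\item[(E3)] For each $\alpha$, each multiple $i$ of $m$ with $N<i<T_\alpha$, and $i-m\le k<i$,
\[
\delta^{-1}G(Y_{\alpha,i},Y_{\alpha,k}-Y_{\alpha,i})=0.
\]
\item[(E4)] $G(B,B)=I$.
\end{enumerate}
These form a real-affine system $L_\delta(G)=0$. The target space for (E1) consists of the restrictions to $\cP_N\times\cP_N^0$ of Hermitian forms on $\cP_N$. For (E4) and the first condition in (E2) it consists of Hermitian matrices. All other targets are full spaces of complex matrices.

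The term of order $\delta^{-1}$ in (E3) vanishes on $\cG$. By \eqref{eq:exp}, $L_\delta$ thus converges to the map $L_0$ given by the following equations, with the same index ranges.
\begin{enumerate}
\item[(L1)] $G(f,w)=\gamma_0(f,w)$.
\item[(L2)] $G$ is Euclidean on $\cF_\alpha$, \ $G(x,v\otimes E_p-B_\alpha)=0$, \ and $G(x,D_{\alpha,k})=0$.
\item[(L3)] $G(D_{\alpha,i},R_k-R_i)+G(R_i,D_{\alpha,k}-D_{\alpha,i})=0$.
\item[(L4)] $G(r_0\otimes I,r_0\otimes I)=I$.
\end{enumerate}
We call the equation $(\alpha,i,k)$ in (L3) \emph{early} if $i-m\le N_1$, \emph{late} if $k\ge N_2$, and \emph{middle} otherwise. All indices $i,k$ in (L3) and in \eqref{eq:G} exceed $N_0$.

\begin{lemma}\label{lem:onto}
The map $L_0$ is onto.
\end{lemma}

\begin{proof}
We treat the equations in six steps. In each step we give forms in $\cG$ that change the current equations by arbitrary amounts and leave those already treated unchanged.

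\emph{Step 1: (L1).} Take any Hermitian form on $\cP_N=\Span\{r_0,\dots,r_N\}\otimes\C^P$. Using \eqref{eq:flag}, extend it so that $\cV_N$ lies in its kernel. The extension belongs to $\cG$.

\emph{Step 2: (L2).} Use forms whose restriction to $\C^{\Sigma\cup\{0\}}\otimes\C^P$ is zero. They belong to $\cG$ and do not affect (L1). By Lemma~\ref{lem:ind}(3), the columns of $v\otimes E_p$ and of the $D_{\alpha,k}$ in (L2) are linearly independent. So these forms give arbitrary values in (L2).

\emph{Step 3: late equations.} These read $G(v\otimes E_p,D_{\alpha,k}-D_{\alpha,i})=0$. For fixed $\alpha$, the columns of the differences occurring here are independent on $Z_\alpha$, by Lemma~\ref{lem:ind}(3) and $D_{\alpha,T_\alpha-1}=0$.

Let $\phi$ depend only on values on $Z_\alpha$ and be dual to column $b$ of one such difference. Let $\psi$ vanish on $\cF$ and on $r_j\otimes\C^P$ for $j\le N_1$, with $\psi(v\otimes u)=\lambda u_a$ for an arbitrary $\lambda\in\C$. Such a $\psi$ exists by \eqref{eq:flag}.

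The functional $\phi$ vanishes on $r_j\otimes\C^P$ for $j\ge N_1-M$, so $[\phi,\psi]\in\cG$. This form does not affect (L1), because $\psi$ vanishes on $\cP_N$. It does not affect (L2), because both functionals vanish on $\cF$. By Lemma~\ref{lem:ind}(2), the only change among the late equations is that entry $(a,b)$ of the chosen one changes by $\bar\lambda$.

\emph{Step 4: middle equations.} We take these in order of increasing $i$. Fix $(\alpha,i,k)$, so that $N_1<i-m\le k<N_2$. Let $\phi$ depend only on values on $Z_\alpha$ and be dual to column $a$ of $D_{\alpha,i}$ in the first family of Lemma~\ref{lem:ind}(3). Let $\psi(r_k\otimes u)=\lambda u_b$, and let $\psi$ vanish on
\[
\cF,\qquad v\otimes\C^P,\qquad r_j\otimes\C^P\quad(j\le N_1,\ \text{ or }\ i-m\le j\le i,\ j\ne k).
\]
Such a $\psi$ exists by \eqref{eq:flag} and the last assertion of Lemma~\ref{lem:path}.

As in Step 3, $[\phi,\psi]$ lies in $\cG$ and does not affect (L1) or (L2). It has $v\otimes\C^P$ in its kernel, so it does not affect the late equations. Its contribution to a middle equation $(\beta,i',k')$ is
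\begin{equation}\label{eq:contr}
\phi(D_{\beta,i'})^*\,\psi(R_{k'}-R_{i'})+\psi(R_{i'})^*\,\phi(D_{\beta,k'}-D_{\beta,i'}),
\end{equation}
where functionals act columnwise and give row vectors. This is zero if $\beta\ne\alpha$ or $i'<i$. If $\beta=\alpha$ and $i'=i$, it is zero except for entry $(a,b)$ with $k'=k$, which equals $\lambda$.

\emph{Step 5: early equations.} Fix $(\alpha,i,k)$, so that $N<i\le N_1+M$. Let $\phi$ depend only on values on $S$ and be dual to column $b$ of $D_{\alpha,k}$ in the family of Lemma~\ref{lem:ind}(1). Let $\psi(r_i\otimes u)=\lambda u_a$, and let $\psi$ vanish on $\cV_i$ and on $r_j\otimes\C^P$ for $j<i$.

The functional $\phi$ vanishes on $r_j\otimes\C^P$ for $j\ge N_0$. Hence $[\phi,\psi]\in\cG$, and its contribution to every equation of (L3) is given by \eqref{eq:contr}. It does not affect (L1) or (L2), for the same reasons as before.

The factor $\psi(R_{k'}-R_{i'})$ vanishes unless $i\in\{k',i'\}$. In that case $k<i\le i'\le i+M$, so $\phi(D_{\beta,i'})=0$. Thus the first term of \eqref{eq:contr} is always zero. The second term vanishes unless $(\beta,i',k')=(\alpha,i,k)$, and then it changes only entry $(a,b)$, by $\bar\lambda$.

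\emph{Step 6: (L4).} The forms $x(0)^*Hy(0)$ with $H$ Hermitian lie in $\cG$. They change (L4) by $H$ and affect no other equation.
\end{proof}

\begin{lemma}\label{lem:pos}
For a suitable choice of the weights $\omega_j$, the map $L_0$ has a positive definite zero.
\end{lemma}

\begin{proof}
The weights enter $L_0$ only through the right-hand side of (L1). Decompose
\[
\C^{\Sigma\cup\{0\}}=\cW_1\oplus\cW_2\oplus\cH\oplus\C v,
\]
where $\cW_1=\Span\{w_j:j\le N_0\}$ and $\cW_2=\Span\{w_j:N_0<j\le N_1\}$. Tensoring with $\C^P$ and adding $\cF$ gives a decomposition of $\cV$.

For $\nu=1,2$, let $G_\nu$ make the vectors $w_j\otimes e_a$ in $\cW_\nu\otimes\C^P$ orthonormal. Let $G_H$ be the inner product of Lemma~\ref{lem:path} tensored with the Euclidean one. Extend each of these three forms so that the other summands lie in its kernel. They belong to $\cG$, by \eqref{eq:band} and the identity
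\[
r_i=\sum_{i<j\le N_1}w_j+h_0+v\qquad(i\le N_1).
\]
The form $G_1$ does not contribute to (L3), and $G_2$ contributes only to its early equations. We now make four choices in order.
\begin{enumerate}
\item Choose a sum $\Delta_2$ of forms from Step 4 such that $G_H+\Delta_2$ satisfies the middle equations. Its restriction to $\cH\otimes\C^P$ is zero, since the functionals $\phi$ vanish there.
\item Choose $\tau_2>0$ so large that $G_H+\Delta_2+\tau_2G_2$ is positive definite on $(\cW_2\oplus\cH)\otimes\C^P$. This is possible by a Schur complement argument.
\item Add a sum $\Delta_1$ of forms from Step 5 so that the early equations hold too. Its restriction to $(\cW_2\oplus\cH)\otimes\C^P$ is zero, since these vectors vanish on $S$.
\item Choose $\tau_1>0$ so large that
\[
G'=G_H+\Delta_2+\tau_2G_2+\Delta_1+\tau_1G_1
\]
is positive definite on $\C^\Sigma\otimes\C^P$.
\end{enumerate}
The form $G'$ has $v\otimes\C^P$ and $\cF$ in its kernel. It therefore satisfies all of (L3) and does not contribute to (L2). It satisfies (L1) with weights $\tau_1$ for $j\le N_0$ and $\tau_2$ for $N_0<j\le N$.

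Next let $G''$ have kernel $\C^\Sigma\otimes\C^P$ and, at the vector $v\otimes u+\sum_\alpha x_\alpha$ with $x_\alpha\in\cF_\alpha$, the quadratic form
\[
\Big\|u+\sum_\alpha E_pB_\alpha^*x_\alpha\Big\|^2+\sum_\alpha\big(\|x_\alpha\|^2-\|B_\alpha^*x_\alpha\|^2\big).
\]
Since $\|B_\alpha\|_2<1$, it is positive definite on $(v\otimes\C^P)\oplus\cF$. It lies in $\cG$, satisfies (L2) and (L4), and does not contribute to (L1) or (L3).

Finally put $H=G'(r_0\otimes I,r_0\otimes I)$ and
\[
G_0(x,y)=\eta\,G'(x,y)+G''(x,y)-\eta\,x(0)^*Hy(0).
\]
For small $\eta>0$ this form is positive definite. It satisfies (L1)--(L4) with the weights $\eta\tau_1$ and $\eta\tau_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the weights as in Lemma~\ref{lem:pos}. By Lemmas~\ref{lem:pert} and~\ref{lem:onto}, for small $\delta>0$ there is an inner product $G$ satisfying (E1)--(E4). Run the methods in this inner product.

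By (E1) and Lemma~\ref{lem:sep}, $R^\alpha_{N_\alpha}=Y_{\alpha,N_\alpha}$. By (E3) and Lemma~\ref{lem:crit}, $R^\alpha_i=Y_{\alpha,i}$ at every later restart $i<T_\alpha$. The columns of $Y_{\alpha,T_\alpha}=B_\alpha$ lie in $\cF_\alpha$, so (E2) gives the hypothesis of Lemma~\ref{lem:crit} for the last cycle. Hence $R^\alpha_{T_\alpha}=B_\alpha$ in $\cF_\alpha$.

Now express $A$, $B$ and the inclusions $U_\alpha:\cF_\alpha\to\cV$ in a $G$-orthonormal basis. Then $B^*B=I$ by (E4), and $U_\alpha^*U_\alpha=I$ by (E2).
\end{proof}

\begin{remark}
Some transient is necessary, since two methods with the same block size agree until one of them restarts. For constructions of the present kind, its linear growth in $d$ is necessary too. Suppose that $P=1$, that each $B_\beta$ is a cyclic vector of $A_\beta$, and that the spectra of the $c_\beta A_\beta$ are disjoint. Write $R^\alpha_{T_\alpha}=\pi_\alpha(A)B$. For $\beta\ne\alpha$, the vector $\pi_\alpha(A)\pi_\beta(A)B$ lies in the ranges of both $U_\alpha$ and $U_\beta$, so it is zero. Thus $\pi_\alpha$ annihilates every other model, and $T_\alpha\ge d-d_\alpha$.
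\end{remark}

\section{Attainable curves, rates and stagnation}\label{sec:cons}

Any behavior that one method exhibits on some nonsingular system can, after scaling, serve as a model in Theorem~\ref{thm:main}. This includes partial stagnation and loss of rank in the residual block. We give three explicit consequences. In each, $\alpha$ ranges over all $(m,p)$ with $m\le M$ and $p\le P$, the matrix $A$ is complex and nonsingular, and $B^*B=I$.

\begin{corollary}\label{cor:curves}
For each $\alpha$, let $I\succ\Gamma^\alpha_0\succ\Gamma^\alpha_1\succ\dots\succ\Gamma^\alpha_K\succ0$ be Hermitian $p\times p$ matrices. There are $A$, $B$ and $T$, with $n$ and $T$ bounded by a polynomial in $M$, $P$ and $K$, such that
\[
(R^\alpha_{T+j})^*R^\alpha_{T+j}=\Gamma^\alpha_j\qquad\text{for all }\alpha\text{ and }0\le j\le K.
\]
\end{corollary}

\begin{proof}
Put $L=K+M+1$. We use models of order $pL$, which determines $T$. Fix $\alpha$, and extend its sequence to a chain $I\succ\Gamma_0\succ\dots\succ\Gamma_L=0$ in which $\Gamma_0^\alpha$ has index $T-T_\alpha<M$.

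Take mutually orthogonal blocks $W_1,\dots,W_L\in\C^{pL\times p}$ with $W_j^*W_j=\Gamma_{j-1}-\Gamma_j$. Put $Y_j=\sum_{l>j}W_l$, so that $Y_j^*Y_j=\Gamma_j$. Define $A_\alpha Y_{j-1}=W_j$ and $B_\alpha=Y_0$. The matrix $A_\alpha$ maps a basis to a basis, so it is nonsingular. The space $A_\alpha\cK_s(A_\alpha,Y_j)$ is spanned by the columns of $W_{j+1},\dots,W_{j+s}$. Hence the model residuals are the $Y_j$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $0<\kappa<1$, and let $\mu_\alpha\in[0,1]$ be arbitrary. There are $A$, $B$ and $T$, with $n$ and $T$ bounded by a polynomial in $M$ and $P$, such that
\[
(R^\alpha_{T_\alpha+km})^*R^\alpha_{T_\alpha+km}=\kappa^2\mu_\alpha^{2k}I\qquad\text{for all }\alpha\text{ and all }k\ge0,
\]
where $T_\alpha=m\lfloor T/m\rfloor$ and $0^0=1$.
\end{corollary}

\begin{proof}
It suffices to find a nonsingular $\widehat A$ of order at most $m+1$ and a unit vector $b$ for which every cycle of GMRES($m$) multiplies the residual norm by $\mu=\mu_\alpha$. We then use the model $(\widehat A\otimes I_p,\ \kappa b\otimes I_p)$. For $\mu=0$ take $\widehat A=1$. For $\mu=1$ take the cyclic shift of order $m+1$ and a coordinate vector.

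For $0<\mu<1$ we use the worst-case vectors of Liesen and Tich\'y \cite{LT}. Let $\widehat A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ with $\lambda_i=t^i$ and $t>1$, and put
\[
\ell_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.
\]
Then $\sum_i\ell_if(\lambda_i)=f(0)$ for $\deg f\le m$. The sum $\sum_i|\ell_i|$ tends to $\infty$ as $t\downarrow1$ and to $1$ as $t\to\infty$. Choose $t$ so that it equals $1/\mu$.

The polynomial $\pi$ of degree at most $m$ with $\pi(\lambda_i)=\mu\operatorname{sign}\ell_i$ satisfies $\pi(0)=1$. If $|b_i|^2$ is proportional to $|\ell_i|$, then $(\pi(\widehat A)b)^*\widehat A^sb$ is proportional to $\sum_i\ell_i\lambda_i^s=0$ for $1\le s\le m$. So one cycle produces $\pi(\widehat A)b$. This multiplies the modulus of every entry by $\mu$, and the argument repeats.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $\mathcal S$ be any subset of $\{1,\dots,M\}\times\{1,\dots,P\}$, and let $0<\kappa<1$. There is a system, of order bounded by a polynomial in $M$ and $P$, on which every method in $\mathcal S$ reaches the exact solution, while no other method ever reduces the norm of any residual column below $\kappa$.
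\end{corollary}

\begin{proof}
In Corollary~\ref{cor:rates}, take $\mu_\alpha=0$ on $\mathcal S$ and $\mu_\alpha=1$ elsewhere. The remaining iterations are covered by the monotonicity of the residual norms.
\end{proof}

For example, GMRES($m$) with $m\le M$ can converge exactly when $m$ is prime. For a fixed restart length, adding right-hand sides one at a time can switch the block method between termination and permanent stagnation at every addition.

\section{Conclusions and future work}\label{sec:concl}

Over any finite range of restart lengths and block sizes, the eventual behaviors of restarted block GMRES on a general complex system are independent. The reversal found by Embree for two restart lengths is one instance of this: every pattern of convergence, stagnation and asymptotic rates occurs on a system of polynomial order.

Our construction relies on exact annihilation and on one very small eigenvalue. We do not claim that its infinite-time behavior survives perturbation or rounding. It remains open which joint behaviors are possible under a bound on the condition number, with a prescribed spectrum, or for an open set of right-hand sides. It is also open which families of curves are jointly attainable from the first iteration on.

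\end{document}
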